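# A Nearest-Point Proof of Submodularity for Partial Wasserstein Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *partial Wasserstein covering*, the task of adding a few points to one dataset so that it covers another as well as possible. Kawano, Koide, and Otaki showed that its objective is monotone and submodular, which gives greedy selection a $1-1/e$ guarantee. Their proof is a reduction to bipartite matching, and the classical alternatives rest on flow decomposition or linear programming duality. We give a short proof that needs none of these. The two transport plans that certify submodularity come from a single nearest-point choice, and their feasibility is checked by moving one matrix entry at a time. The proof applies to arbitrary real costs and nonnegative real masses.

## 1 Introduction

The data used to develop a machine learning system often lack patterns that are common once it is deployed. Kawano, Koide, and Otaki [1] introduced *partial Wasserstein covering* (PWC) to find such patterns. It adds a limited number of candidate points to the development dataset so that the application dataset can be transported into the enlarged dataset as cheaply as possible. The main theorem of [1] says that the saving in cost is a monotone submodular function of the added set.

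We ask how little is needed to prove this theorem. The proof in [1] shows that optimal plans can be taken rational, clears denominators, and copies data points to obtain a matching problem. It then invokes the submodularity of maximum-weight matchings [2]. Shorter proofs follow from the classical theory of the transportation problem, but they require either a decomposition of flows into paths and cycles or the strong duality theorem of linear programming (LP).

In this paper, we work directly from the definition. As in the matching argument of [2], we take solutions for $S\cap T$ and $S\cup T$ and redistribute their sum into solutions for $S$ and $T$. The difference lies in how the redistribution is found. We allow each source to send *at least* its mass, and choose an admissible matrix nearest to the plan for $S\cup T$. That matrix turns out to be a plan for $S$, and the remainder is a plan for $T$.

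The paper contributes the following.

- We prove the theorem of [1] in full, without assuming uniform or rational masses. The only outside fact used is that a continuous function attains its minimum on a nonempty compact set.
- We show that the same construction handles separable convex costs, including entropy regularization.

Section 2 fixes the definitions, and Sect. 3 contains the proofs. Section 4 compares the argument with earlier ones and credits the ideas it borrows. Section 5 concludes.

## 2 Preliminaries

**Notations.** We write $[\![n]\!]=\{1,\dots,n\}$ and let $\mathbf 1_n$ be the all-ones vector. Inequalities between vectors or matrices are entrywise, and $\langle\mathbf P,\mathbf C\rangle=\sum_{i,j}P_{ij}C_{ij}$. A matrix $\mathbf R$ lies *between* $\mathbf P$ and $\mathbf Q$ if every $R_{ij}$ belongs to the closed interval with endpoints $P_{ij}$ and $Q_{ij}$.

**Partial Wasserstein divergence.** Consider $m$ source points with masses $\mathbf a\ge 0$ and $n$ target points with masses $\mathbf b\ge0$, where $\sum_i a_i=1\le\sum_j b_j$. The set of *plans* is

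$$
U(\mathbf a,\mathbf b)=\{\mathbf P\in\mathbb R^{m\times n}\mid \mathbf P\ge0,\ \ \mathbf P\mathbf 1_n=\mathbf a,\ \ \mathbf P^\top\mathbf 1_m\le\mathbf b\}. \tag{1}
$$

This set is compact, and it contains the matrix with entries $a_ib_j/\sum_k b_k$. The partial Wasserstein divergence $\mathcal{PW}^2$ is the minimum of $\langle\mathbf P,\mathbf C\rangle$ over $U(\mathbf a,\mathbf b)$. In [1], $C_{ij}$ is the squared distance from source $i$ to target $j$. Here $\mathbf C$ may be any real matrix.

**Submodular function.** Let $V$ be a finite set. We call $\phi:2^V\to\mathbb R$ *monotone* if $S\subseteq T$ implies $\phi(S)\le\phi(T)$. We call it *submodular* if $\phi(S)+\phi(T)\ge\phi(S\cap T)+\phi(S\cup T)$ for all $S,T\subseteq V$.

## 3 Partial Wasserstein covering problem

### 3.1 Formulation

The sources are the $m=N_x$ points of the application dataset $X$, with masses $\mathbf a\ge0$ summing to one. There are $n=N_s+N_y$ targets. The first $N_s$ are the candidates, which we identify with $V=[\![N_s]\!]$, and the other $N_y$ form the development dataset $Y$.

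Target $j$ has a weight $w_j\ge0$, and the weights of $Y$ sum to at least one. A selection $S\subseteq V$ determines the target masses

$$
b_j(S)=\begin{cases}w_j&\text{if } j\in S\text{ or } j>N_s,\\ 0&\text{otherwise.}\end{cases} \tag{2}
$$

The setting of [1] is the case $a_i=1/N_x$ and $w_j=1/N_y$. We abbreviate

$$
U_S=U(\mathbf a,\mathbf b(S)),\qquad F(S)=\mathcal{PW}^2(X,S\cup Y)=\min_{\mathbf P\in U_S}\langle\mathbf P,\mathbf C\rangle .
$$

The PWC problem is to maximize $F(\emptyset)-F(S)$ subject to $|S|\le K$. By Eq. (2), $\mathbf b(S)$ is nondecreasing in $S$, and

$$
\mathbf b(S\cap T)+\mathbf b(S\cup T)=\mathbf b(S)+\mathbf b(T). \tag{3}
$$

### 3.2 Submodularity of the PWC problem

The following is Theorem 1 of [1], stated for general masses and costs.

**Theorem 1.** *The function $\phi(S)=\mathcal{PW}^2(X,Y)-\mathcal{PW}^2(X,S\cup Y)$ is monotone and submodular on the subsets of $V$.*

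We derive it from one lemma, which does not involve the costs.

**Lemma 1.** *Let $S,T\subseteq V$, $\mathbf P\in U_{S\cap T}$, and $\mathbf Q\in U_{S\cup T}$. Then $\mathbf P+\mathbf Q=\mathbf R+\mathbf R'$ for some $\mathbf R\in U_S$ and $\mathbf R'\in U_T$, both between $\mathbf P$ and $\mathbf Q$.*

**Proof of Lemma 1.** The matrices $\mathbf R$ between $\mathbf P$ and $\mathbf Q$ that satisfy

$$
\mathbf R\mathbf 1_n\ge\mathbf a,\qquad \mathbf R^\top\mathbf 1_m\le\mathbf b(S) \tag{4}
$$

form a compact set containing $\mathbf P$. Choose $\mathbf R$ in this set nearest to $\mathbf Q$ in Euclidean distance. Then *no entry $R_{ij}$ can be moved toward $Q_{ij}$ without violating Eq. (4).* The matrix $\mathbf R'=\mathbf P+\mathbf Q-\mathbf R$ also lies between $\mathbf P$ and $\mathbf Q$, so $\mathbf R,\mathbf R'\ge0$.

*Rows.* Suppose row $i$ of $\mathbf R$ sums to more than $a_i$, which is the sum of row $i$ of $\mathbf Q$. Then $R_{ij}>Q_{ij}$ for some $j$, and lowering this entry slightly preserves Eq. (4), a contradiction. Hence $\mathbf R\mathbf 1_n=\mathbf a$, so $\mathbf R\in U_S$ and $\mathbf R'\mathbf 1_n=\mathbf a$.

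*Columns.* Let $p,q,r$ be the sums of column $j$ of $\mathbf P,\mathbf Q,\mathbf R$. Suppose $r<q$ and $r<b_j(S)$. Then $R_{ij}<Q_{ij}$ for some $i$, and raising this entry slightly preserves Eq. (4), a contradiction. Hence $r\ge\min\{q,b_j(S)\}$, and column $j$ of $\mathbf R'$ sums to

$$
p+q-r\ \le\ \max\{p,\ p+q-b_j(S)\}\ \le\ b_j(T).
$$

The last inequality holds because $p\le b_j(S\cap T)\le b_j(T)$ and, by Eq. (3), $p+q\le b_j(S)+b_j(T)$. Thus $\mathbf R'\in U_T$. ∎

**Proof of Theorem 1.** We have $\phi(S)=F(\emptyset)-F(S)$. Enlarging $S$ enlarges $U_S$, so $\phi$ is monotone. Given $S,T\subseteq V$, apply Lemma 1 to optimal plans $\mathbf P$ for $S\cap T$ and $\mathbf Q$ for $S\cup T$. Then

$$
F(S)+F(T)\le\langle\mathbf R+\mathbf R',\mathbf C\rangle=\langle\mathbf P+\mathbf Q,\mathbf C\rangle=F(S\cap T)+F(S\cup T),
$$

so $\phi$ is submodular. ∎

### 3.3 Consequences for greedy algorithms

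The greedy algorithm starts from the empty set and, for $K\le N_s$ steps, adds a candidate that increases $\phi$ the most. For a monotone submodular $\phi$ with $\phi(\emptyset)=0$, its output has value at least $(1-1/e)\max_{|S|\le K}\phi(S)$ [3]. Theorem 1 therefore recovers the approximation guarantee of [1].

Kawano et al. also run the greedy algorithm on an entropy-regularized divergence. Lemma 1 covers this objective as well.

**Proposition 1.** *Theorem 1 remains true if $\langle\mathbf P,\mathbf C\rangle$ is replaced by $\sum_{i,j}h_{ij}(P_{ij})$, where each $h_{ij}:[0,1]\to\mathbb R$ is continuous and convex.*

**Proof of Proposition 1.** Monotonicity follows as before. Take optimal plans $\mathbf P$ for $S\cap T$ and $\mathbf Q$ for $S\cup T$, and let $\mathbf R,\mathbf R'$ be given by Lemma 1. For each $(i,j)$ there is $t\in[0,1]$ with $R_{ij}=(1-t)P_{ij}+tQ_{ij}$, and hence $R'_{ij}=tP_{ij}+(1-t)Q_{ij}$. Convexity gives

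$$
h_{ij}(R_{ij})+h_{ij}(R'_{ij})\le h_{ij}(P_{ij})+h_{ij}(Q_{ij}).
$$

Summing over $(i,j)$ yields $F(S)+F(T)\le F(S\cap T)+F(S\cup T)$ for the new cost. ∎

Entropy regularization is the case $h_{ij}(x)=C_{ij}x+\varepsilon x(\log x-1)$, with $\varepsilon>0$ and $h_{ij}(0)=0$. With exact evaluations, greedy selection thus achieves the ratio $1-1/e$ for the regularized objective.

## 4 Related work

**Assignment and facility location.** The inequality behind Theorem 1 is classical. Shapley [4] showed that two agents on the same side of an assignment problem are substitutes. Nemhauser, Wolsey, and Fisher [3] include the transportation problem among their examples of submodularity. Chudak and Williamson [5] use the corresponding supermodularity of the cost in capacitated facility location. Separable convex costs, as in Proposition 1, are covered by the theory of convex network flows [6]. Our contribution is the proof of Lemma 1, which we have not seen elsewhere.

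**Alternating paths and flow decomposition.** The closest argument is that of Bar-Noy and Rabanca [2, Lemma 2], from which we take the strategy of redistributing two solutions. They decompose the union of two matchings into alternating paths and cycles. They then show by parity that no path meets both $S\setminus T$ and $T\setminus S$, and exchange edges along selected paths. Transferring this result to fractional problems takes a further reduction, as in [1] and in Kulik et al. [7].

One can avoid that reduction by decomposing the difference of two real flows into paths and cycles, in the manner of Gale and Politof [8]. One must then prove the decomposition theorem, sort the paths by their endpoints, and check the rerouted flows. Lemma 1 retains only the final feasibility check.

**Duality and lattices.** The shortest earlier route we know applies the lattice method of Topkis [9] to the dual problem. Léger and Sylvestre [10] develop this viewpoint for general optimal transport. In our setting, strong LP duality and elimination of the target variables give

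$$
F(S)=\max_{\mathbf f\in\mathbb R^m}\Big(\langle\mathbf f,\mathbf a\rangle-\sum_j b_j(S)\max\big\{0,\ \max_i\,(f_i-C_{ij})\big\}\Big).
$$

One takes maximizers for $S$ and $T$, uses their entrywise maximum for $S\cap T$ and their entrywise minimum for $S\cup T$, and compares the terms column by column. The comparison is brief, but the formula rests on strong duality, and hence on a separation theorem, Farkas' lemma, or an equivalent result. Our proof also makes one comparison per column. In place of the dual problem and the duality theorem, it has two single-entry perturbations.

**Preflows and extremal choices.** Both ingredients of Lemma 1 have precedents. Relaxing a conservation equality to an inequality, so that one edge can be changed at a time, is the idea behind preflows in maximum flow algorithms [11, 12]. Choosing a feasible object nearest to a given one is a common device in exchange arguments for matroids and discrete convex functions [6]. Here the two work together: the relaxation in Eq. (4) permits single-entry moves, and the nearest-point choice restores the equality. No algorithm or termination argument is needed.

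**Transport-based data selection.** Related objectives have recently been shown to be submodular. Chanda et al. [13] treat prototype selection, where the selected points carry the equality constraint. Guo et al. [14] replace the capacities by a convex penalty on the load of each selected point. Their proof is flow-based and compares derivatives of the optimal value with respect to the demands.

## 5 Conclusion

We proved that the PWC objective is monotone and submodular by choosing one nearest point and checking its row and column sums. The argument uses no rationality, matching theory, path decomposition, or duality, and it extends to separable convex costs. Like the original theorem, it supports the exact greedy algorithm. It gives no guarantee for the faster quasi-greedy heuristics of [1].
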